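# An order-sharp sequence of bounds on the guaranteed gain of minimax Stein estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

A location vector $\theta\in\mathbb R^p$, $p\ge3$, is to be estimated from $X=\theta+Z$ under squared error loss. The error $Z$ is known only to be the projection of a spherically symmetric vector in $\mathbb R^{p+k}$, to have finite variance, and to satisfy $E\|Z\|^{-2}\le1/(p-2)$. For $p\ge 4$, the shrinkage constants allowed by Fourdrinier and Strawderman increase with $k$, but only by a bounded factor. We ask how much $k$ can be worth when every estimator is allowed.

Let $\gamma_k(S)$ be the largest risk reduction that can be guaranteed on a set $S$, for all these error laws, by an estimator that is minimax for all of them. Up to constants depending only on $p$, we express $\gamma_0(S)$ through Newtonian capacity and show that the supremum of $\gamma_k(S)/\gamma_0(S)$, over sets with $\gamma_0(S)>0$, is $(k+1)^{(p-2)/2}$. Explicit finite sets attain this order. We also show that, on a sufficiently widely spaced cubic grid of $N$ targets, $k$ has no effect on the order of the gain. There the best guaranteed gain has order $N^{-2/p}$, and the best gain under the standard normal law, subject to minimaxity over the class, has order $N^{-2/(3p)}$.

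*AMS subject classifications:* primary 62C20; secondary 62H12, 31B15

*Keywords:* Minimax estimators; Spherically symmetric distributions; Projections; Multiple shrinkage; Risk lower bounds; Newtonian capacity

## 1. Introduction

Let $X=\theta+Z$ be observed in $\mathbb R^p$, $p\ge3$, where $(Z,U)$ is spherically symmetric about the origin of $\mathbb R^{p+k}$ and $U$ is not observed. For an integer $k\ge0$, let $\mathcal P_k$ be the class of laws of such errors $Z$ which satisfy

$$E\|Z\|^2<\infty,\qquad E\|Z\|^{-2}\le\frac1{p-2}.\tag{1}$$

Let $\mathcal P_\infty$ consist of the scale mixtures of normals satisfying (1). The classes decrease with $k$, and each contains $N(0,sI_p)$ for every $s\ge1$. The estimator $X$ is minimax under each law $P$, and the *gain* of an estimator $\delta$ is

$$G_P(\theta,\delta)=E\|Z\|^2-E\|\delta(\theta+Z)-\theta\|^2 .$$

We call $\delta$ *$k$-minimax* if $G_P(\theta,\delta)\ge0$ for all $\theta\in\mathbb R^p$ and all $P\in\mathcal P_k$.

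Fourdrinier and Strawderman [9] showed that, for $p\ge4$ and concave $r$ with values in $[0,1]$, the estimator $(1-b\,r(\|X\|^2)/\|X\|^2)X$ is $k$-minimax when

$$0\le b\le2(p-2)\,\frac{p-2+k}{p+k}.\tag{2}$$

This interpolates between the bounds of [3,5] for $k=0$, of [4] for $k=2$, and of [17] for $k=\infty$. Later work is surveyed in [6].

From $k=0$ to $k=\infty$, the right side of (2) grows by the factor $p/(p-2)$. The gain is concave in $b$ and vanishes at $b=0$, so at any given $P$ and $\theta$ it grows by at most this factor. For the James–Stein estimator nothing beyond the limit in (2) is possible, since its gain at the origin is $2b-b^2E\|Z\|^{-2}$. One might therefore expect knowledge of $k$ to be worth only a bounded factor for every estimator. We show that this is false, and find the correct order.

A shrinkage estimator is designed to do well on some set $S$ of plausible values of $\theta$. This may be a point, a subspace, or a collection of targets as in the multiple shrinkage of George [10] and Bhagwat, Strawderman and George [2]. For nonempty $S\subset\mathbb R^p$, define the best guaranteed gain by

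$$\gamma_k(S)=\sup_{\delta\ k\text{-minimax}}\ \inf_{P\in\mathcal P_k}\ \inf_{\theta\in S}G_P(\theta,\delta).\tag{3}$$

It is non-decreasing in $k$. No form or smoothness is imposed on $\delta$, and randomization does not help, by Jensen's inequality.

Let $\operatorname{cap}$ denote Newtonian capacity, normalized so that the open ball $B(x,r)$ has capacity $r^{p-2}$. Put

$$\Lambda(S)=\inf\frac{\operatorname{cap}\big(\bigcup_iB(v_i,r_i)\big)}{\sum_ir_i^{p-2}}\in[0,1],\tag{4}$$

the infimum being over finite families of disjoint balls with $v_i\in S$ and $r_i\ge1$. Throughout, $c$ and $C$ denote positive constants which depend only on $p$ and may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

Our main result is that, for every $S$ and $0\le k\le\infty$,

$$c\,\Lambda(S)\le\gamma_k(S)\le C\,\Lambda(S)\min\Big\{k+1,\ \log\frac e{\Lambda(S)}\Big\}^{(p-2)/2},\tag{5}$$

where the right side is read as $0$ if $\Lambda(S)=0$. Each side is attained up to constants, simultaneously for all $k$, by a family of finite sets along which $\Lambda(S)\to0$. In particular, for finite $k$,

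$$\sup_{S:\ \gamma_0(S)>0}\ \frac{\gamma_k(S)}{\gamma_0(S)}\asymp(k+1)^{(p-2)/2}.\tag{6}$$

The results of [3–5,9,17] are sufficient conditions for minimaxity, and those of [2,10] concern one normal law. We know of no published comparison of the classes $\mathcal P_k$ over all estimators.

Several of our tools are classical. The use of a differential inequality for the bias goes back to Stein [15], and the link between quadratic risk and potential theory to Brown [7] and Stein [16]. The relation between capacity and inequalities of the type $\|g\|^2\le-C\operatorname{div}g$ is developed in [11,14], and our Lemma A.4 is due to Maz'ya and Verbitsky [14]. Quasiadditivity of capacity, of which (4) is a version, is studied for Whitney decompositions in [1,13].

Section 2 proves the upper bound in (5), and Section 3 constructs estimators giving the lower bound. Section 4 contains the two extremal families. For the second family it also determines what minimaxity over $\mathcal P_k$ costs when the errors are in fact normal. Section 5 comments on the scope of the results. The Appendix collects the facts on capacity and the lemmas that we use.

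## 2. Upper bounds on the minimax gain

The following theorem limits the gain of every estimator.

**Theorem 2.1.** *Let $p\ge3$, $0\le k\le\infty$, and let $S\subset\mathbb R^p$ be nonempty. If $\Lambda(S)=0$, then $\gamma_k(S)=0$. Otherwise*

$$\gamma_k(S)\le C\,\Lambda(S)\min\{k+1,\ \log(e/\Lambda(S))\}^{(p-2)/2}.$$

**Proof.** Let $\delta(X)=X+g(X)$ be $k$-minimax, with $G_P(v,\delta)\ge\gamma>0$ for all $v\in S$ and $P\in\mathcal P_k$. Taking $P$ standard normal shows that $\gamma\le p$.

Write $H_s$ for convolution with the $N(0,sI_p)$ density, and set

$$\bar g=H_1g,\qquad\mu=-\operatorname{div}\bar g .$$

By Lemma A.1,

$$\mu^2/p\le H_1\|g\|^2\le2\mu\le4p,\tag{7}$$

$$\int_A\mu\le C\operatorname{cap}(A)\quad\text{for every Borel set }A,\tag{8}$$

and, for disjoint balls with a common radius $r$,

$$\sum_ir^pH_{r^2}\mu(v_i)\le C\operatorname{cap}\Big(\bigcup_iB(v_i,r)\Big).\tag{9}$$

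The gain under $N(0,(1+s)I_p)$ equals $2(1+s)H_s\mu-H_{1+s}\|g\|^2$. Hence

$$\gamma\le4sH_s\mu(v)\qquad(v\in S,\ s\ge1).\tag{10}$$

We claim that

$$\int_{B(v,r)}\mu\ge c\gamma\,(r/\kappa)^{p-2}\qquad(v\in S,\ r\ge\kappa)\tag{11}$$

for each of two choices of $\kappa$. The first is $\kappa^2=p+k+2$, when $k$ is finite. The second is $\kappa^2=C_1\log(ep/\gamma)$, for any $k$, where $C_1$ is a large constant.

For the first choice, put $n=p+k+2$. Let $Y$ be the projection on $\mathbb R^p$ of a uniform vector on the sphere of radius $r$ in $\mathbb R^n$. Its density is

$$f(y)=\frac{\Gamma(n/2)}{\pi^{p/2}\Gamma(k/2+1)}\,r^{-p}\Big(1-\frac{\|y\|^2}{r^2}\Big)^{k/2}1_{\{\|y\|<r\}}\le C(\kappa/r)^p .$$

The function $F(y)=(r^2-\|y\|^2)f(y)/(k+2)$ is Lipschitz and satisfies $\nabla F=-yf$.

Let $\xi\sim N(0,I_p)$ be independent of $Y$. Then $\xi+Y$ is the projection of a spherically symmetric vector in $\mathbb R^n$. It satisfies (1), because a noncentral chi-square variable is stochastically larger than a central one. Its law therefore belongs to $\mathcal P_k$. Dropping the term $-E\|g\|^2$ from the gain and integrating by parts, we get

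$$\gamma\le-2E[(\xi+Y)'g(v+\xi+Y)]=2E\mu(v+Y)-2E[Y'\bar g(v+Y)]=2\int(f+F)(y)\,\mu(v+y)\,dy .$$

The function $f+F$ vanishes outside $B(0,r)$, and for $r\ge\kappa$ it is at most $C(\kappa/r)^{p-2}$. This gives (11).

For the second choice, apply (10) with $s=(r/\kappa)^2$, and use (8) on the annuli $2^ir\le\|x-v\|<2^{i+1}r$. This yields

$$\gamma\le C(\kappa/r)^{p-2}\int_{B(v,r)}\mu+C\sum_{i\ge0}(2^i\kappa)^{p-2}e^{-4^i\kappa^2/2}.$$

The last term is at most $Ce^{-\kappa^2/4}$, which is at most $\gamma/2$ when $C_1$ is large. So (11) holds again.

Now take a family of balls as in (4), with union $O$. By (11) and (8),

$$\gamma\sum_{r_i\ge\kappa}r_i^{p-2}\le C\kappa^{p-2}\operatorname{cap}(O).$$

By (10) with $s=1$ and (9) with $r=1$, the number of balls is at most $C\operatorname{cap}(O)/\gamma$. Hence the balls with $r_i<\kappa$ obey the same bound. Taking the infimum over families gives

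$$\gamma\le C\kappa^{p-2}\Lambda(S).$$

In particular $\Lambda(S)>0$, and the first choice of $\kappa$ gives the bound involving $k+1$. The logarithmic bound is trivial if $\gamma\le\Lambda(S)$. If $\gamma>\Lambda(S)$, the second choice has $\kappa^2\le C\log(e/\Lambda(S))$, which completes the proof. □

## 3. Construction of minimax estimators

For a function $m$ on $\mathbb R^p$, write

$$\mathcal Im(x)=\int\frac{m(y)}{\|x-y\|^{p-1}}\,dy,\qquad\mathcal Km(x)=-\int\frac{x-y}{\|x-y\|^p}\,m(y)\,dy,$$

$$M_\rho m(\theta)=\rho^{2-p}\int_{B(\theta,\rho)}m,\qquad\Phi_Pm(\theta)=E\big[M_{\|Z\|}m(\theta)\big].$$

Suppose that $m\ge0$ and that $\mathcal Im$ is bounded. By Gauss's law, the mean of $(x-\theta)'(x-y)/\|x-y\|^p$ over the sphere $\|x-\theta\|=\rho$ is $\rho^{2-p}$ when $y$ is inside the sphere and $0$ when $y$ is outside. Fubini's theorem then gives, for $P\in\mathcal P_0$,

$$G_P(\theta,X+\varepsilon\mathcal Km(X))=2\varepsilon\,\Phi_Pm(\theta)-\varepsilon^2E\|\mathcal Km(\theta+Z)\|^2 .$$

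Thus the inequality

$$E\|\mathcal Km(\theta+Z)\|^2\le C\,\Phi_Pm(\theta)\qquad(\theta\in\mathbb R^p,\ P\in\mathcal P_0)\tag{12}$$

implies, on taking $\varepsilon=1/C$, that $\delta(X)=X+\varepsilon\mathcal Km(X)$ is $0$-minimax, with

$$G_P(\theta,\delta)\ge c\,\Phi_Pm(\theta).\tag{13}$$

The next result supplies solutions of (12). Put $D_S(x)=1+\operatorname{dist}(x,S)$.

**Proposition 3.1.** *Let $S\subset\mathbb R^p$ be nonempty and $\lambda>0$. Suppose that $\omega\ge0$ satisfies*

(a) *$\int_A\omega\le C\operatorname{cap}(A)$ for every Borel set $A$;*

(b) *$\omega\le C\lambda D_S^{-2}$;*

(c) *$M_r\omega(v)\ge c\lambda$ for $v\in S$ and $r\ge1/2$.*

*Let $m=\omega+(\mathcal I\omega)^2$. Then $\mathcal Im$ is bounded, $m\ge c\lambda^2D_S^{-2}$, and (12) holds.*

**Proof.** Write $D=D_S$ and $\psi=\mathcal I\omega$. By Lemma A.4,

$$\psi^2\le C\lambda,\qquad\|\mathcal Km\|\le\mathcal Im\le C\psi .$$

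Given $x$, choose $v\in S$ with $\|x-v\|\le D(x)$. Condition (c) with $r=D(x)$ shows that $\psi(x)\ge c\lambda/D(x)$. This proves the lower bound on $m$.

We next show that

$$\psi(x)\le C\psi(y)\qquad\text{whenever }\|x-y\|\le4D(x).\tag{14}$$

By (b), the ball $B(x,D(x)/2)$ contributes at most $C\lambda/D(x)$ to $\psi(x)$. This is at most $C\psi(y)$, since $D(y)\le5D(x)$. For $z$ outside that ball, $\|z-y\|\le9\|z-x\|$, so the remaining contribution is also at most $C\psi(y)$.

If $1/2\le\rho\le4D(\theta)$, then (14) gives $M_\rho m(\theta)\ge c\rho^2\psi^2(\theta)\ge c\psi^2(\theta)$. If $\rho>4D(\theta)$, then $B(\theta,\rho)$ contains a ball $B(v,\rho/2)$ with $v\in S$, so $M_\rho m(\theta)\ge c\lambda\ge c\psi^2(\theta)$. Lemma A.2 therefore applies with $w=\psi^2$, and it yields (12). □

**Theorem 3.1.** *Let $p\ge3$ and $\Lambda(S)>0$. There is an estimator which dominates $X$ under every $P\in\mathcal P_0$ and whose gain is at least $c\Lambda(S)$ at every point of $S$, under every such $P$.*

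**Proof.** Lemma A.3 provides a function $\omega$ satisfying (a)–(c) with $\lambda=\Lambda(S)$. So (13) holds for the everywhere positive function $m$ of Proposition 3.1. By (1) and Markov's inequality, $P(\|Z\|\ge1/2)\ge3/4$. Hence (c) gives $\Phi_Pm\ge c\Lambda(S)$ on $S$. □

**Corollary 3.1.** *For $p\ge3$, every nonempty $S$ and $0\le k\le\infty$, the inequalities (5) hold. In particular, $\gamma_0(S)\asymp\Lambda(S)$.*

**Proof.** Combine Theorems 2.1 and 3.1 with the inequality $\gamma_k\ge\gamma_0\ge0$. □

## 4. Examples

The two examples below lie at the two ends of (5).

**Example 1.** The idea behind this example is as follows. When $(Z,U)$ has radius $R$, the length of $Z$ is typically of order $R/\sqrt{p+k}$, but it exceeds $R/2$ with probability at least $e^{-k/2}/2$. Suppose that many targets lie near one set $T$ on which a much larger gain is available. Once $R$ is a few times the distance $d$ from a target to $T$, these rare long errors supply the required gain at that target. The target then needs shrinkage of its own only out to radius $d/\sqrt{p+k}$, rather than $d$. This divides the capacity it uses by $(p+k)^{(p-2)/2}$.

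For a positive integer $J$ divisible by $4$, let

$$S_J=\big\{(2^jz,\,2^j,\,0)\ :\ J/4\le j\le J/2,\ \ z\in\{1,\dots,2^{J-j}\}^{p-2}\big\}\subset\mathbb R^p,$$

where $j$ runs over integers.

**Theorem 4.1.** *Let $p\ge3$, and let $J$ be a multiple of $4$ exceeding a constant which depends only on $p$. Then $\Lambda(S_J)\asymp J^{-2}$ and, uniformly in $0\le k\le\infty$,*

$$\gamma_k(S_J)\asymp J^{-2}\min\{k+1,\ \log J\}^{(p-2)/2}.$$

**Proof.** Write $S=S_J$ and $T=[0,2^J]^{p-2}\times\{(0,0)\}$. For $v=(2^jz,2^j,0)\in S$, put $d_v=2^j=\operatorname{dist}(v,T)$ and $B_v=B(v,d_v/4)$. These balls are disjoint. Indeed, centers with the same $j$ are at least $2^j$ apart, and balls with different $j$ are separated in coordinate $p-1$.

*Step 1: $\Lambda(S)\le CJ^{-2}$.* Each value of $j$ contributes $(2^J/4)^{p-2}$ to $\sum_v\operatorname{cap}(B_v)$, so this sum is at least $cJ2^{J(p-2)}$. The function

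$$u(x)=\min\Big\{1,\ \frac{\log^+(2^J/\operatorname{dist}(x,T))}{\log2^{J/2-1}}\Big\}$$

equals $1$ on every $B_v$. For $t\le2^J$, the $t$-neighborhood of $T$ has volume at most $Ct^22^{J(p-2)}$. Summing over dyadic values of $t$ gives $\int\|\nabla u\|^2\le CJ^{-1}2^{J(p-2)}$. By (P2) of the Appendix, the capacity of $\bigcup_vB_v$ obeys the same bound, which proves the claim.

*Step 2: $\Lambda(T)\ge c/J$.* A single ball gives the ratio $1$ in (4). In a family of two or more disjoint balls centered on $T$, every radius is at most the diameter of $T$. Let $\nu$ be Lebesgue measure on the part of their union lying within distance $1$ of $T$. Its mass is at least $c\sum_ir_i^{p-2}$. Also

$$\nu(B(x,t))\le C\min\{t^p,\ t^{p-2},\ 2^{J(p-2)}\},$$

so its Newtonian potential is at most $CJ$. The claim follows from (A.2).

*Step 3: the estimator.* Apply Lemma A.3 and Proposition 3.1 to $T$. By Step 2, we obtain a function $m$, with $\mathcal Im$ bounded, which satisfies (12) and

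$$m\ge cJ^{-2}D_T^{-2},\qquad M_rm(y)\ge c/J\quad(y\in T,\ r\ge1/2).\tag{15}$$

Fix an integer $0\le k\le\log J$, and set

$$n=p+k,\qquad\eta=\frac1{8\sqrt n},\qquad\beta=c_1n^{(p-2)/2}J^{-2}.$$

Since $J$ is large, $\eta d_v\ge1$ for all $v\in S$. Define

$$s_v(x)=\frac{\beta}{(1+\|x-v\|)^2}\,1_{B(v,\eta d_v)}(x),$$

and let $\bar s_v$ be the multiple of $1_{B_v}$ having the same integral as $s_v$. Then

$$\bar s_v\le C\beta\eta^{p-2}d_v^{-2}\le Cc_1J^{-2}d_v^{-2}.$$

By (15) we can fix $c_1$, depending only on $p$, so that $\bar s_v\le m/2$. It follows that

$$\tilde m:=m+\sum_v(s_v-\bar s_v)\ \ge\ \frac m2+\sum_vs_v .\tag{16}$$

The sum is finite, so $\mathcal I\tilde m$ is bounded.

We check (12) for $\tilde m$. Since $s_v-\bar s_v$ is radial about $v$, Newton's theorem gives

$$\|\mathcal K(s_v-\bar s_v)(x)\|=t^{1-p}\Big|\int_{B(v,t)}(s_v-\bar s_v)\Big|,\qquad t=\|x-v\| .$$

This vanishes outside $B_v$ and is at most $C\beta/(1+t)$ inside. Hence

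$$\|\mathcal K\tilde m-\mathcal Km\|^2\le C\beta^2D_S^{-2}.$$

Moreover $D_S^{-2}\le CnJ^2\tilde m$. To see this, let $v$ be a point of $S$ nearest to $x$. If $\|x-v\|<\eta d_v$, then $D_S(x)^{-2}=s_v(x)/\beta$, and we use (16). Otherwise $D_T(x)\le1+\|x-v\|+d_v\le(1+1/\eta)D_S(x)$, and we use (15) and (16).

Lemma A.2, applied to $D_S^{-2}$, now gives

$$E\|(\mathcal K\tilde m-\mathcal Km)(\theta+Z)\|^2\le C\beta^2nJ^2\,\Phi_P\tilde m(\theta)\le Cn^{p-1}J^{-2}\,\Phi_P\tilde m(\theta)\le C\,\Phi_P\tilde m(\theta).$$

Since $m$ satisfies (12) and $m\le2\tilde m$, the function $\tilde m$ satisfies (12) as well, with a constant independent of $J$ and $k$. By (13), there is a $0$-minimax estimator whose gain is at least $c\,\Phi_P\tilde m$.

*Step 4: its gain on $S$.* Let $P\in\mathcal P_k$ and $v\in S$. Write $\|Z\|=R\sqrt W$, where $R=\|(Z,U)\|$ is independent of $W\sim\mathrm{Beta}(p/2,k/2)$, and $W=1$ if $k=0$. We have $EW=p/n$ and $EW^{-1}=(n-2)/(p-2)$, so (1) gives $ER^{-2}\le1/(n-2)\le3/n$. Markov's inequality yields

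$$\Pr(R\ge\sqrt n/3)\ge\tfrac23,\qquad\Pr(\tfrac14\le nW\le4p)\ge\tfrac12 .$$

The representation $W=\chi_p^2/(\chi_p^2+\chi_k^2)$ also gives

$$\Pr(W\ge\tfrac14)\ge\Pr(\chi_p^2\ge k)\Pr(\chi_k^2\le2k)\ge\tfrac12e^{-k/2}\ge\tfrac12J^{-1/2}.$$

We condition on $R$ and distinguish two cases.

Suppose first that $\sqrt n/3\le R\le4d_v$. With conditional probability at least $1/2$, the radius $\rho=\|Z\|$ lies between $1/6$ and $64\sqrt p\,\eta d_v$. For such $\rho$,

$$M_\rho\tilde m(v)\ge M_\rho s_v(v)\ge c\beta\rho^{2-p}\min\{\rho,\eta d_v\}^{p-2}\ge c\beta .$$

Suppose next that $R>4d_v$. With conditional probability at least $J^{-1/2}/2$, we have $\rho\ge2d_v$. Then $B(v,\rho)$ contains a ball of radius $\rho/2$ centered on $T$, so $M_\rho\tilde m(v)\ge c/J$ by (15) and (16). The conditional expectation of $M_\rho\tilde m(v)$ is thus at least $cJ^{-3/2}$, which is at least $c\beta$ because $n\le p+\log J$.

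Together the two cases give $\Phi_P\tilde m(v)\ge c\beta$. This proves the lower bound on $\gamma_k(S)$ for $k\le\log J$. For larger $k$ it follows by monotonicity.

Finally, the case $k=0$ and Theorem 2.1 give $\Lambda(S)\ge cJ^{-2}$. With Step 1, this shows that $\Lambda(S)\asymp J^{-2}$. The upper bound on $\gamma_k(S)$ is then Theorem 2.1. □

**Corollary 4.1.** *For $p\ge3$ and finite $k$, relation (6) holds, and it remains true when the supremum is restricted to finite sets. For $k=\infty$ both suprema are infinite.*

**Proof.** The upper bound follows from Corollary 3.1. For the lower bound, let $J\to\infty$ in Theorem 4.1. □

**Example 2.** We now take a cubic grid of targets. Besides the guaranteed gain, we consider the gain of a statistician who expects standard normal errors and asks only for minimaxity under the other laws:

$$\gamma_k^*(S)=\sup_{\delta\ k\text{-minimax}}\ \inf_{\theta\in S}G_{N(0,I_p)}(\theta,\delta).$$

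**Theorem 4.2.** *Let $p\ge3$, let $q\ge2$ be an integer, and put $N=q^p$. Let $S=\{L,2L,\dots,qL\}^p$ with $L\ge N^4$. Then, uniformly in $q$, $L$ and $0\le k\le\infty$,*

$$\Lambda(S)\asymp\gamma_k(S)\asymp N^{-2/p},\qquad\gamma_k^*(S)\asymp N^{-2/(3p)}.$$

*If minimaxity is required only under $N(0,I_p)$, a gain of at least $c$ throughout $S$ is attainable under that law.*

**Proof.** Put $\lambda=q^{-2}=N^{-2/p}$ and $D=D_S$.

*Upper bounds.* Let $X+g(X)$ be $k$-minimax, and define $\mu$ as in Section 2. Apply (9) with $r=L/2$. The union of the $N$ balls has capacity at most $C(qL)^{p-2}$. Hence, with $s=L^2/4\ge2$, some $v\in S$ satisfies

$$sH_s\mu(v)\le C\lambda.\tag{17}$$

By (10), $\gamma_k(S)\le C\lambda$.

Now let $\gamma$ be the standard normal gain at this $v$, and assume $\gamma>0$. Put $t=\gamma/(8p)\le1/8$. The gain under $N(0,aI_p)$ is

$$G_a=-2a\operatorname{div}H_ag-H_a\|g\|^2,$$

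which by (7) is a bounded function for each $a>0$. The normal mixture giving weight $t/2$ to variance $t$ and the remaining weight to variance $s+t$ satisfies (1). Therefore

$$\tfrac t2\,G_t+(1-\tfrac t2)\,G_{s+t}\ge0\quad\text{on }\mathbb R^p.$$

Apply $H_{1-t}$ and evaluate at $v$. Since $\mu(v)\ge\gamma/2$, (7) gives

$$H_{1-t}G_t(v)=2t\mu(v)-H_1\|g\|^2(v)\le-\frac{\mu(v)^2}{2p}\le-\frac{\gamma^2}{8p}.$$

On the other hand, $H_{1-t}G_{s+t}(v)\le2(s+t)H_s\mu(v)\le4sH_s\mu(v)$. Thus $\gamma^3\le512\,p^2sH_s\mu(v)$, and (17) gives $\gamma_k^*(S)\le C\lambda^{1/3}$.

*Lower bound on $\gamma_k$.* The function $\omega=\lambda D^{-2}$ satisfies conditions (b) and (c) of Proposition 3.1. To check (a), let $u$ be Lipschitz with compact support. On each ball $B=B(v,L/2)$, $v\in S$, Hardy's inequality and a cutoff give

$$\int_B\frac{u^2}{\|x-v\|^2}\le C\int_B\big(\|\nabla u\|^2+L^{-2}u^2\big).$$

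Outside these balls $D\ge L/2$. Also $\|x\|\le\sqrt p\,q\,(L+D(x))$ for every $x$. Using Hardy's inequality once more,

$$\int u^2\omega\le C\int\|\nabla u\|^2+C\lambda\int\frac{u^2}{(L+D)^2}\le C\int\|\nabla u\|^2+C\int\frac{u^2}{\|x\|^2}\le C\int\|\nabla u\|^2 .$$

So (a) holds by (P2). Proposition 3.1, (13) and Lemma A.2 give an estimator $\delta_1$ with

$$G_P(\theta,\delta_1)\ge c\lambda D(\theta)^{-2}\qquad(\theta\in\mathbb R^p,\ P\in\mathcal P_0).\tag{18}$$

Hence $\gamma_k(S)\asymp\lambda$, and $\Lambda(S)\asymp\lambda$ by Corollary 3.1.

*The normal law alone.* Put

$$h(x)=-\sum_{v\in S}\frac{x-v}{(1+\|x-v\|^2)^{5/4}},\qquad w=D^{-5/2}.$$

Direct differentiation gives

$$-\operatorname{div}h\ge\tfrac12\sum_v(1+\|x-v\|^2)^{-5/4}\ge w/2 .$$

Every target other than a nearest one is at distance at least $L/2$ from $x$. Since $L\ge N^4$,

$$\|h\|\le CD^{-3/2}+CN\max\{D,L\}^{-3/2}\le CD^{-5/4}.$$

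Thus $\|h\|^2\le Cw$. For a small constant $a$, Stein's identity [16] shows that $X+ah(X)$ has standard normal gain at least $(a/2)H_1w$. This is positive everywhere and at least $c$ on $S$, which proves the last assertion of the theorem.

*Lower bound on $\gamma_k^*$.* Let $\delta_2(X)=X+ah(X)$, where $a>0$ is at most a sufficiently small constant. By the divergence theorem and Lemma A.2(i), the gain of $\delta_2$ given $\|Z\|=\rho$ is at least

$$\big(a\rho^2/p-Ca^2(1+\rho)\big)\,\frac1{|B(\theta,\rho)|}\int_{B(\theta,\rho)}w .$$

For a suitable constant $C_2$, with $C_2\sqrt a\le1$, this expression is nonnegative when $\rho\ge C_2\sqrt a$. It is at least $ca\,w(\theta)$ when $1\le\rho\le2$, and at least $-Ca^2w(\theta)$ when $\rho<C_2\sqrt a$. By (1), the last event has probability at most $Ca$. Hence, for all $P\in\mathcal P_0$,

$$G_P(\theta,\delta_2)\ge\big(ca\,P(1\le\|Z\|\le2)-Ca^3\big)\,w(\theta).$$

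Take $a=c_2\lambda^{1/3}$ with $c_2$ small. Since $w\le D^{-2}$, the gain (18) absorbs the negative term. By convexity of the loss, $(\delta_1+\delta_2)/2$ has gain at least $ca\,P(1\le\|Z\|\le2)\,w(\theta)$. It is therefore $0$-minimax, and its standard normal gain on $S$ is at least $c\lambda^{1/3}$. □

## 5. Concluding remarks

For the Baranchik estimators in (2), the hidden dimension $k$ changes the permitted shrinkage constant by a bounded factor. Over all estimators and target sets, it can multiply the guaranteed gain by a factor of order $(k+1)^{(p-2)/2}$, and by no more. By (5), a large factor is possible only for sets on which the gain itself is small. We have not optimized the dependence of the constants on $p$, nor located $\gamma_k(S)$ between the two sides of (5) for every individual $S$.

The results can also be phrased in terms of a density $f(\|z\|^2)$. It is shown in [9] that alternating sign conditions on the first $\ell$ derivatives of $f$, with $(-1)^\ell f^{(\ell)}$ non-increasing, make the law a projection with $k=2(\ell+1)$; see also Eaton [8]. Our estimators therefore serve the laws in that class which satisfy (1). The upper bounds hold for that class too. Their proofs use only finite normal mixtures and the laws of $\xi+Y$. These have smooth generators in each dimension $d\le p+k+2$, related by $f_d'=-\pi f_{d+2}$, and so they meet the sign conditions.

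Finally, knowing $E\|Z\|^{-2}$ exactly would change nothing. A law $P\in\mathcal P_k$ with strict inequality in (1) can be mixed with $N(0,tI_p)$, with weight $\alpha$ on the latter, so as to give equality. Then $t\to0$ as $\alpha\to0$. The gain under the mixture is at most $(1-\alpha)G_P+\alpha pt$, so any lower bound on the gain passes to $P$.

## Appendix

For a finite measure $\nu$ on $\mathbb R^p$, let $V_\nu(x)=\int\|x-y\|^{2-p}d\nu(y)$ be its potential and $\mathcal E(\nu)=\int V_\nu\,d\nu$ its energy. We use the following classical facts (see [12]).

**(P1)** On Borel sets, capacity is monotone, subadditive, translation invariant, and inner regular with respect to compact sets.

**(P2)** For compact $A$, $\operatorname{cap}(A)$ is a constant multiple of $\inf\int\|\nabla u\|^2$, taken over compactly supported Lipschitz functions $u$ with $u\ge1$ on $A$.

**(P3)** A compact set $A$ carries an equilibrium measure $\sigma_A$, whose mass and energy both equal $\operatorname{cap}(A)$. Its potential is at most $1$ everywhere and equals $1$ Lebesgue almost everywhere on $A$.

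**(P4)** $\mathcal E(\nu)$ is a constant multiple of $\int(\mathcal I\nu)^2$, and mutual energies satisfy the Cauchy–Schwarz inequality.

For a compact subset $A$ of the open set $\{V_\nu>t\}$, we have $t\operatorname{cap}(A)\le\int V_\nu\,d\sigma_A=\int V_{\sigma_A}\,d\nu$. Hence

$$\operatorname{cap}\{V_\nu>t\}\le\min\{\nu(\mathbb R^p)/t,\ \mathcal E(\nu)/t^2\}.\tag{A.1}$$

If $\nu$ is absolutely continuous, the same symmetry gives, for compact and hence for Borel sets $A$,

$$\nu(A)\le(\sup V_\nu)\operatorname{cap}(A).\tag{A.2}$$

**Lemma A.1.** *If $X+g(X)$ has nonnegative gain at every $\theta$ under $N(0,I_p)$, then $\mu=-\operatorname{div}H_1g$ satisfies (7), (8) and (9).*

**Proof.** The risk is finite everywhere, so $H_1\|g\|^2$ is finite and $\bar g=H_1g$ is smooth. Differentiation under the integral sign gives $\mu(\theta)=-E[\xi'g(\theta+\xi)]$ with $\xi\sim N(0,I_p)$. The gain is therefore $2\mu-H_1\|g\|^2\ge0$. Together with the Cauchy–Schwarz inequality, this proves (7). It also follows that $\bar g$ and its first derivatives are bounded, and that $\|\bar g\|^2\le2\mu$.

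For compactly supported Lipschitz $u$,

$$\int u^2\mu=2\int u\,\nabla u'\,\bar g\le2\Big(\int\|\nabla u\|^2\Big)^{1/2}\Big(2\int u^2\mu\Big)^{1/2}.$$

Hence $\int u^2\mu\le8\int\|\nabla u\|^2$, and (8) follows from (P2).

If $y\in B(v,r)$, then $\|x-y\|^2\le2\|x-v\|^2+2r^2$ for all $x$, so $H_{r^2}\mu(v)\le CH_{2r^2}\mu(y)$. Let $O$ be the union of the balls in (9). The left side of (9) is then at most

$$C\int_OH_{2r^2}\mu=C\,E\int_{O+\sqrt2\,r\xi}\mu\le C\operatorname{cap}(O),$$

by (8) and translation invariance. □

**Lemma A.2.** *Let $w>0$ satisfy $w(x)\le Cw(y)$ whenever $\|x-y\|\le1$.*

(i) *The mean of $w$ over a sphere of radius $\rho$ is at most $C(1+\rho)$ times its mean over the enclosed ball.*

(ii) *Suppose also that $w\le m$, and that $w\le CM_\rho m$ for all $\rho\ge1/2$. Then, for $P\in\mathcal P_0$, both $w(\theta)$ and $Ew(\theta+Z)$ are at most $C\Phi_Pm(\theta)$.*

*All these hypotheses hold for $w=m=D_S^{-2}$, for any nonempty set $S$.*

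**Proof.** (i) For $\rho\le1$, both means are comparable to the value of $w$ at the center. For $\rho>1$, comparison along rays bounds the spherical mean by $C$ times the mean over the outer shell of width $1$. This shell fills at least a fraction $1/\rho$ of the ball.

(ii) Since $P(\|Z\|\ge1/2)\ge3/4$, we have $w(\theta)\le C\Phi_Pm(\theta)$. By (i), the mean of $w$ over the sphere of radius $\rho$ about $\theta$ is at most $CM_\rho m(\theta)$ when $\rho\ge1/2$. It is at most $Cw(\theta)$ when $\rho<1/2$. Integrating over the law of $\|Z\|$ gives the second bound.

For the final assertion, note that $D_S\ge1$ is $1$-Lipschitz. So for $\rho\ge1/2$,

$$M_\rho(D_S^{-2})(\theta)\ge\frac{c\rho^2}{(D_S(\theta)+\rho)^2}\ge cD_S(\theta)^{-2}.\qquad□$$

The next proof distributes mass over dyadic cubes, in the spirit of Frostman's lemma, and uses the standard grids shifted by thirds.

**Lemma A.3.** *If $\lambda=\Lambda(S)>0$, there is a function $\omega\ge0$ satisfying conditions (a)–(c) of Proposition 3.1.*

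**Proof.** For $\tau\in\{0,\frac13,\frac23\}^p$, consider the grid of cubes

$$2^j\big([0,1)^p+z+(-1)^j\tau\big),\qquad j\ge2,\ z\in\mathbb Z^p .$$

Two cubes of the same grid are nested or disjoint. For each point and each $j$, one of the grids has a cube of side $2^j$ whose central third contains that point.

Call a cube *marked* if its central third meets $S$. A marked cube $Q$ of side $l_Q$ contains a ball of radius $l_Q/3>1$ centered in $S$.

Fix a grid. Define masses, starting from the smallest cubes, by setting $e_Q=0$ for unmarked $Q$ and

$$e_Q=\Big(\lambda l_Q^{p-2}-\sum_{Q'\subsetneq Q}e_{Q'}\Big)_+\quad\text{for marked }Q .$$

The total $\sum_{Q'\subseteq Q}e_{Q'}$ is at least $\lambda l_Q^{p-2}$ when $Q$ is marked. For every $Q$, this total equals $\lambda\sum l_{Q'}^{p-2}$ over some family of disjoint marked subcubes of $Q$. This follows by induction: take $Q$ itself if $e_Q>0$, and otherwise combine the families of its children.

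Apply this to the maximal members of any finite collection of cubes contained in an open set $O$. The definition (4) then gives

$$\sum_{Q\subset O}e_Q\le3^{p-2}\operatorname{cap}(O).\tag{A.3}$$

Put $\omega_\tau=\sum_Qe_Q1_Q/|Q|$. We have $e_Q/|Q|\le\lambda l_Q^{-2}$, and a marked cube containing $x$ has $l_Q\ge cD_S(x)$. Summing a geometric series proves (b) for $\omega_\tau$.

To prove (a), let $A$ be compact, let $V=V_{\sigma_A}$, and put $\alpha=(p-1)/(p-2)>1$. For every cube $Q$ and every $y$,

$$\Big(\frac1{|Q|}\int_Q\|x-y\|^{(2-p)\alpha}dx\Big)^{1/\alpha}\le C\big(l_Q+\operatorname{dist}(y,Q)\big)^{2-p}\le C\inf_{x\in Q}\|x-y\|^{2-p}.$$

By Minkowski's inequality, the mean of $V^\alpha$ over $Q$ is therefore at most $C(\inf_QV)^\alpha$. Using (P3), (A.3) and (A.1), we obtain

$$\int_A\omega_\tau\le C\sum_Qe_Q(\inf_QV)^\alpha\le C\int_0^1t^{\alpha-1}\sum_{Q\subset\{V>t\}}e_Q\,dt\le C\operatorname{cap}(A)\int_0^1t^{\alpha-2}dt .$$

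The last integral is finite, so (a) holds.

Thus $\omega_0=\sum_\tau\omega_\tau$ satisfies (a) and (b). It also satisfies (c) for $r\ge r_0=4\sqrt p$, because $B(v,r)$ then contains a marked cube of side at least $cr$.

Let $\omega(x)$ be the mean of $\omega_0$ over $B(x,r_0+1)$. This averaging preserves (a) and (b). For $v\in S$ we have $\omega\ge c\lambda$ on $B(v,1)$, which gives (c) for $1/2\le r\le2r_0+2$. For larger $r$, (c) follows from $\int_{B(v,r)}\omega\ge\int_{B(v,r/2)}\omega_0$. □

The last lemma is known. A proof is given so that the dependence of the constants is clear.

**Lemma A.4** (see [14]). *Let $\omega\ge0$ be bounded and satisfy $\int_A\omega\le C\operatorname{cap}(A)$ for all Borel sets $A$. Then $\psi=\mathcal I\omega$ satisfies $\psi^2\le C\sup\omega$ and $\mathcal I(\psi^2)\le C\psi$.*

**Proof.** Fix $x$, and put $W(r)=\int_{B(x,r)}\omega$ and $\Psi(r)=\int_r^\infty W(t)t^{-p}dt$. By Fubini's theorem, $\psi(x)=(p-1)\Psi(0)$. The bound $W(r)\le C\min\{r^p\sup\omega,\ r^{p-2}\}$ gives the first assertion, and also $\Psi(r)\le C/r$.

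Let $\nu$ be the measure with density $\omega1_{B(x,2r)}$. Its energy is finite. By the hypothesis and (A.1), for any $a>0$,

$$\mathcal E(\nu)=\int_0^\infty\nu\{V_\nu>t\}\,dt\le aW(2r)+C\,\mathcal E(\nu)/a .$$

Taking $a=2C$ and using (P4), we get $\int(\mathcal I\nu)^2\le CW(2r)$. On $B(x,r)$, the rest of $\omega$ contributes at most $C\Psi(r)$ to $\psi$. Hence

$$\int_{B(x,r)}\psi^2\le CW(2r)+Cr^p\Psi(r)^2 .$$

Multiply by $(p-1)r^{-p}$ and integrate over $r>0$. The left side becomes $\mathcal I(\psi^2)(x)$, and the first term on the right gives $C\Psi(0)$. For the second term,

$$\int_0^\infty\Psi(r)^2dr=2\int_0^\infty t\,\Psi(t)\,W(t)t^{-p}dt\le C\Psi(0).\qquad□$$

## References

[1] H. Aikawa, Quasiadditivity of capacity and minimal thinness, Ann. Acad. Sci. Fenn. Ser. A I Math. 18 (1993) 65–75.

[2] P. Bhagwat, W.E. Strawderman, E.I. George, Proper Bayes minimax multiple shrinkage estimation, arXiv:2607.23717, 2026.

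[3] A.C. Brandwein, Minimax estimation of the mean of spherically symmetric distributions under general quadratic loss, J. Multivariate Anal. 9 (1979) 579–588.

[4] A.C. Brandwein, W.E. Strawderman, Minimax estimation of location parameters for spherically symmetric unimodal distributions under quadratic loss, Ann. Statist. 6 (1978) 377–416.

[5] A.C. Brandwein, W.E. Strawderman, Generalizations of James–Stein estimators under spherical symmetry, Ann. Statist. 19 (1991) 1639–1650.

[6] A.C. Brandwein, W.E. Strawderman, Stein estimation for spherically symmetric distributions: Recent developments, Statist. Sci. 27 (2012) 11–23.

[7] L.D. Brown, Admissible estimators, recurrent diffusions, and insoluble boundary value problems, Ann. Math. Statist. 42 (1971) 855–903.

[8] M.L. Eaton, On the projections of isotropic distributions, Ann. Statist. 9 (1981) 391–400.

[9] D. Fourdrinier, W.E. Strawderman, A unified and generalized set of shrinkage bounds on minimax Stein estimates, J. Multivariate Anal. 99 (2008) 2221–2233.

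[10] E.I. George, Minimax multiple shrinkage estimation, Ann. Statist. 14 (1986) 188–205.

[11] K. Hansson, V.G. Maz'ya, I.E. Verbitsky, Criteria of solvability for multidimensional Riccati equations, Ark. Mat. 37 (1999) 87–120.

[12] N.S. Landkof, Foundations of Modern Potential Theory, Springer, Berlin, 1972.

[13] J. Lehrbäck, N. Shanmugalingam, Quasiadditivity of variational capacity, Potential Anal. 40 (2014) 247–265.

[14] V.G. Maz'ya, I.E. Verbitsky, Capacitary inequalities for fractional integrals, with applications to partial differential equations and Sobolev multipliers, Ark. Mat. 33 (1995) 81–115.

[15] C. Stein, Inadmissibility of the usual estimator for the mean of a multivariate normal distribution, in: Proc. Third Berkeley Symp. Math. Statist. Probab., vol. 1, 1956, pp. 197–206.

[16] C. Stein, Estimation of the mean of a multivariate normal distribution, Ann. Statist. 9 (1981) 1135–1151.

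[17] W.E. Strawderman, Minimax estimation of location parameters for certain spherically symmetric distributions, J. Multivariate Anal. 4 (1974) 255–264.
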